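# The Energy of Compressive Sensing at the Entropy Limit: A Tight Law and Its Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much energy does a compressive sensing decoder need when its measurements are barely longer than the entropy of the signal? We answer this in the information-friction model. Consider a signal of length $n$ with about $k=n^{1-\beta}$ non-zero entries of $Q$ bits each, so that each non-zero entry carries $w=Q+\log(n/k)$ bits. If the linear measurements occupy $(1+\varepsilon)kw$ bits, then for large $n$ the least expected number of bit-meters for decoding is
$$\Theta\big(w\sqrt{nk}\,\log^{3/4}(1/\varepsilon)\big).$$
The lower bound holds for all matrices and layouts, even when message lengths depend on the data. The decoder that attains it cancels interference digit by digit along a minimum-weight matching. The exponent $3/4$ is due to linearity: non-linear measurements achieve $1/2$. For dense binary signals, and hence for the binary symmetric channel, we give decoders that spend $\varepsilon^{-o(1)}$ bit-meters per bit at gap $\varepsilon$ from the Shannon limit.

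## I. Introduction

Compressive sensing [1], [2] recovers a sparse signal from few linear measurements, and their number can be brought down to the information-theoretic limit [3], [4]. Li, Bakshi and Grover [5] asked what the recovery costs in energy. They counted *bit-meters* [6]: the bits moved on the decoding circuit, each weighted by the distance it travels. For $k=n^{1-\beta}$ they gave decoders that use $\Theta(k)$ measurements and $O(\sqrt{nk})$ bit-meters, and a lower bound of the same order.

Their decoders can stay local because a constant fraction of the measurements is spare. Their lower bound does not grow when this reserve is removed. The conflict between the two resources was thus left open: *what is the energy cost of decoding when almost no measurement is wasted?*

The corresponding question for channel decoders is also unsettled. Grover's decoding bound [6] requires predetermined message lengths; he treats flexible lengths for encoders only. In Thompson's model, Blake and Kschischang prove a lower bound of order $\sqrt{\log(1/\varepsilon)}$ per bit at gap $\varepsilon$ to capacity [7], while their upper bounds are polynomial in $1/\varepsilon$ [8]. Blake's recent decoders [9] are nearly optimal as a function of the error probability, but do not address the gap. We know of no earlier tight bound on decoding energy as a function of the gap.

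We prove such a bound in the sparsity regime of [5], for every precision $Q$. A measurement overhead of $\varepsilon$ costs a factor $\Theta(\log^{3/4}(1/\varepsilon))$ in energy. The exponent is that of the *longest* edge in a best matching of random points to a grid [10]. Energy is a sum of distances, so one would expect the exponent $1/2$ of the *average* edge [12], and non-linear measurements do achieve it. A separation between linear and non-linear compression was known for a different cost, query locality [14].

Section II gives the model and Section III the results. Section IV explains the ideas, and Section V describes the algorithm. The proofs are in Appendices A–C.

## II. Background and Definitions

Logarithms and entropies are in base 2, and $H_2$ is the binary entropy function.

### A. Compressive Sensing

**Definition 1 (Sparsity Model $(n,k,Q)$).** Let $p=k/n$ and let $Q\ge0$ be an integer. The entries of $X=(X_1,\dots,X_n)$ are independent. Each is $0$ with probability $1-p$, and is otherwise uniform on $\{1,\dots,2^Q\}$. The *word length* is $w=Q+\log(1/p)$.

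The entropy satisfies $kw\le H(X)\le k(w+2)$. Binary signals are the case $Q=0$. One real number could store all of $X$, so we count measurements in bits.

**Definition 2 (Linear Measurement, Overhead).** A real matrix $A$ with rows $a_1,\dots,a_m$ and integers $M_j\ge2$ define the *registers*
$$Y_j=\lfloor\langle a_j,X\rangle\rfloor \bmod M_j .$$
The measurement has *overhead* $\varepsilon$ if $\sum_j\log M_j\le(1+\varepsilon)kw$, and either $A$ is integral or $m\le\varepsilon kw$.

This covers parity checks, matrices over prime fields, and $O(k)$ real measurements read by uniform quantizers.

### B. Implementation Model

**Definition 3 (Decoding Circuit).** A circuit has one *input-node* for each register, one *output-node* for each entry, and any number of helper nodes, at distinct points of $\mathbb Z^2$. A node may compute any function of what it holds and has received.

The circuit follows a fixed finite schedule. Each step has a sender, a receiver and a prefix-free set of non-empty binary strings, from which the sender chooses its message. After the last step, any node may *write* to any output-node, by sending that node's index ($\lceil\log n\rceil$ bits) and a value ($Q$ bits). Each output-node then announces its estimate $\hat X_i$. One that has heard nothing can announce $0$ at no cost.

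**Definition 4 (Bit-meters, Error Probability).** The bit-meters $\mu$ are the sum, over all messages and writes, of length times Euclidean distance. We put $\bar\mu=\mathbb E\mu$ and $P_e=\Pr[\hat X\ne X]$.

This is the flexible-message-length model of [6], with the timing assumption of [5] for the output-nodes. Unlike [5], we charge for addresses, since at low precision they carry nearly all the information. Corollary 1 treats free addresses.

## III. Main Results

Fix $\beta\in(0,1)$ and let $k=n^{1-\beta}$. Constants depend only on $\beta$, and $\varepsilon$ is below a small constant. Up to Theorem 3 we assume
$$\min\{w,\;k,\;n/k\}\ge\varepsilon^{-100}. \tag{1}$$
For fixed $\varepsilon$ this holds for all large $n$, whatever $Q$ is. We have not optimized the exponent.

**Theorem 1 (Lower Bound).** *For every linear measurement with overhead $\varepsilon$ and every decoding circuit with $P_e\le\varepsilon$,*
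$$\bar\mu=\Omega\big(w\sqrt{nk}\,\log^{3/4}(1/\varepsilon)\big).$$

Under the more generous accounting of [5], the constant in front of $\sqrt{nk}$ must still diverge.

**Corollary 1 (Free Addresses and Silence).** *Suppose instead that there are $n^{O(1)}$ nodes and time slots, that any link may be used in any slot, and that only transmitted bits are charged. Under the hypotheses of Theorem 1, $\bar\mu=\Omega(\sqrt{nk}\log^{3/4}(1/\varepsilon))$.*

**Theorem 2 (Upper Bound).** *There are an integer linear measurement and a decoding circuit such that:*

1. *the overhead is $\varepsilon$, and $m\le\varepsilon^{-61}k$;*
2. *$P_e\le1/k$;*
3. *$\bar\mu=O\big(w\sqrt{nk}\,\log^{3/4}(1/\varepsilon)\big)$.*

Together, the two theorems determine the trade-off.

**Corollary 2 (Order-tight Bound).** *For every $\delta\in[1/k,\varepsilon]$, the least $\bar\mu$ over linear measurements with overhead $\varepsilon$ and circuits with $P_e\le\delta$ is*
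$$\Theta\big(w\sqrt{nk}\,\log^{3/4}(1/\varepsilon)\big).$$

Theorem 1 is false without linearity.

**Theorem 3 (Non-linear Measurements).** *If the registers may be arbitrary functions of $X$, of total length at most $(1+\varepsilon)kw$, then $P_e\le1/k$ is achievable with $\bar\mu=O\big(w\sqrt{nk}\,\log^{1/2}(1/\varepsilon)\big)$.*

Dense binary signals violate (1). For them we have no tight bound, but the cost is still below every power of $1/\varepsilon$.

**Theorem 4 (Dense Signals and Channel Decoding).** *Fix $p\in(0,1/2)$ and $Q=0$. For every small $\varepsilon$ there are a length $n$, at most $(H_2(p)+\varepsilon)n$ parity checks, and a circuit with predetermined message lengths such that $P_e\le\varepsilon$ and*
$$\mu\le n\cdot2^{O\left(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\right)} .$$
*The same bounds hold for decoding a linear code whose rate is within $\varepsilon$ of the capacity of the binary symmetric channel with crossover probability $p$.*

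## IV. Main Ideas

### A. Lower Bound

Both sides of Corollary 2 use the following result; see also [11, Eq. (3) and Theorem 1.1].

**Theorem 5 (Leighton–Shor [10]).** *Let $N$ be a perfect square. Match $N$ independent uniform points of $[0,\sqrt N]^2$ to the centres of the $N$ unit squares so that the length $\ell_N$ of the longest edge is least. There are constants $c_0,C_0>0$ such that $\Pr[\ell_N<c_0\log^{3/4}N]\to0$, and $\Pr[\ell_N>C_0\log^{3/4}N]\le N^{-20}$ for large $N$.*

The proofs in [5], [6] cut the circuit along a randomly shifted *stencil* of squares. Our stencil depends on the signal. By Theorem 5 there is a region $U$ that is very crowded with non-zero entries, relative to its perimeter. The registers inside $U$ cannot describe all these entries, so information about them must *leak* into the registers outside.

This alone proves little. The boundary of $U$ is a thin curve, and a decoder with flexible message lengths can afford heavy traffic there. Two further steps turn one bad curve into a cost everywhere.

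First, linearity makes the leak permanent. Adding a known vector turns the crowded signal into a denser one that is independent of $U$, and does not change the leak. Hence the same cut leaks for *typical* signals.

Second, at small overhead the outside registers cannot be ignored. What leaks into them is interference, and cancelling it requires communication across the cut. So a typical signal pays for every cut that some other signal might have needed.

### B. Upper Bounds

*1) Centralized decoding.* One can cut the circuit into independent squares and decode each at its centre. A square needs about $\varepsilon^{-2}$ non-zero entries before its fluctuations fit within the overhead. This multiplies the energy by about $1/\varepsilon$.

*2) Distributed decoding.* We let each register see only entries within distance $O(\sqrt{n/k}\log^{3/4}(1/\varepsilon))$. By Theorem 5, the non-zero entries can usually be matched to registers that see them. The resulting linear system is nearly square, and each equation has many unknowns, so ordinary peeling cannot start.

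We therefore peel *digits*. Each coefficient is a random power of a base $\Gamma$. If the matching of least total exponent is unique, then the digits can be ordered so that each follows from nearby digits already found. Every digit is then sent only a constant number of times.

Shift-and-add decoding comes from [16], [17], and uniqueness from the isolation lemma [18]. Reading a lone entry from two sums is standard in sparse recovery, as in [15]. Rare failures are repaired by a multilevel form of the clearing stage of [5]; a similar hierarchy appears in [19].

## V. Algorithms Description

### A. Cells, Tiles and Blocks

In this section and in Appendices B and C, put
$$g=\lceil\varepsilon^{-2}\rceil,\quad s=\lceil3C_0\log^{3/4}g\rceil,\quad N=g^2s^2,\quad h=\Big\lfloor s\sqrt{(1-\varepsilon/4)/p}\Big\rfloor,\quad B=g^{30},\quad\Gamma=2^N .$$
For small $\varepsilon$ we have $N\le g^3$ and $s\ge C_0\log^{3/4}N$. By (1),
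$$(1-\varepsilon/3)s^2\le ph^2\le(1-\varepsilon/4)s^2,\qquad\min\{w,k,1/p\}\ge g^{45}. \tag{2}$$

A *cell* is a lattice square of side $2h$. It contains $h^2$ output-nodes, some input-nodes, and one helper node called its *hub*. Its entries are divided into $B$ *bins* of size at most $2h^2/B\le1/p$. Write $\mathrm{pos}(i)\in\{0,1,\dots\}$ for the position of entry $i$ in its bin.

Let $g_0=g$, $g_{t+1}=g_t^2$ and $N_t=g_t^2s^2$. Let $\tau$ be the largest index with $g_\tau\le k^{1/4}$. A *level-$t$ block* is a $g_t\times g_t$ array of cells, and level-$0$ blocks are called *tiles*. A level-$(t+1)$ block has $g_t^2$ *children* of level $t$. We pad $X$ with zeros to fill a whole number of level-$\tau$ blocks.

A *sweep* of a block passes messages through all its hubs and back, along a fixed path of neighbouring cells.

### B. Choice of Encoding Matrices

For a bin $b$ define
$$z_b^{(1)}=\sum_{i\in b}X_i,\qquad z_b^{(2)}=\sum_{i\in b}\mathrm{pos}(i)X_i,\qquad d_1=Q+1,\qquad d_2=\lceil\log(1/p)\rceil+g .$$
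Suppose that $b$ has exactly one non-zero entry, and that it is not divisible by $2^g$. Then the two residues $z_b^{(r)}\bmod2^{d_r}$ determine its value and position.

Each cell has $s^2$ *slots*. Write $b\sim j$ if bin $b$ and slot $j$ lie in the same tile, in equal or touching cells. For each such pair choose an independent uniform exponent $e_{jb}\in\{1,\dots,B\}$. Let $P$ be the least prime above $\max\{2^Q,n^4\}$, so that $\log P=O(w)$. There are four kinds of register.

- **(R1)** For each bin: $z_b^{(1)}\bmod2^g$.
- **(R2)** For each slot $j$ and $r=1,2$:
$$Y_j^{(r)}=\sum_{b\sim j}\Gamma^{e_{jb}}z_b^{(r)}\ \bmod\ \Gamma^{\lceil d_r/N\rceil+(N+1)B}.$$
- **(R3)** For each block: a *check* $\sum_i\gamma_iX_i\bmod P$ over its entries, with fresh uniform coefficients $\gamma_i$.
- **(R4)** For each level-$(t+1)$ block: the sums $\sum_ii^{\,l}X_i\bmod P$ over its entries, for $0\le l<8N_t$.

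Registers (R1) and (R2) lie in the cell of their bin or slot. The other registers of a block lie in distinct cells of that block. By (2), each cell has room for its nodes.

### C. Decoding Steps

Each input-node first sends its register to the hub of its cell.

*1) First Stage.* In each tile, one sweep tells all hubs the set $O$ of bins whose register (R1) is non-zero. Each hub finds the matching $\pi$ of $O$ into the slots, with $b\sim\pi(b)$, that minimizes $\sum_be_{\pi(b)b}$. If there is no matching, or the minimizer is not unique, the estimate of the tile is zero.

Otherwise the hubs run Algorithm 1 of Appendix B for $r=1,2$. The hub of slot $\pi(b)$ converts the two residues of $b$ into an entry, and keeps it if its value and position are in range.

A second sweep compares the estimate with the check of the tile. The tile is *certified* if they agree.

*2) Clearing Stages.* For $t=0,\dots,\tau-1$, a one-bit sweep of each level-$(t+1)$ block finds whether all its children are certified. If so, the block is certified.

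Otherwise the block is *repaired*. A sweep lists the uncertified children, whose estimates are discarded, and subtracts the remaining estimates from the registers (R4). The last hub looks for a signal on the uncertified children that has at most $4N_t$ non-zero entries and produces these differences. Its entries are handed to the hubs of their cells. The block is certified if the resulting estimate passes its check.

Finally, the hubs of certified level-$\tau$ blocks write the entries they hold.

## Appendix A: Proofs of Lower Bound

Fix a measurement and a circuit as in Theorem 1. In this appendix only, put
$$g=\lfloor\varepsilon^{-1/3}\rfloor,\qquad s=\Big\lfloor\frac{c_0}3\log^{3/4}g\Big\rfloor,\qquad h=\lceil2s/\sqrt p\rceil,\qquad N=g^2s^2,\qquad\nu=g^2h^2 .$$
A cell is an $h\times h$ square of lattice points, and a tile is a $g\times g$ array of cells. Note that $4s^2\le ph^2\le9s^2$ and $Np\le1$.

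Index the entries by the locations of their output-nodes. Put independent dummy entries, with the same law, at all other points of $\mathbb Z^2$. The dummies do not enter the measurements. They let us treat all layouts at once.

**Lemma 1 (Signal-dependent Stencil).** *There are a randomly shifted tiling and a random union of cells $U$, jointly distributed with the signal, and numbers $\theta,\kappa,\alpha$ such that for all $x,y\in\mathbb Z^2$:*

1. *$\Pr[x\in U]=\theta$ and $\Pr[x\in U,\,X_x\ne0]=p\theta+\kappa$.*
2. *$U$ separates $x$ from $y$ with probability at most $\alpha\|x-y\|_2$.*
3. *$\kappa\ge p/(360g^2)$ and $\kappa/\alpha\ge s\sqrt p/170$.*
4. *Let $K_c$ be the number of non-zero entries in cell $c$, dummies included. Let $\mathcal G$ consist of the shift, $U$ and all the $K_c$. Given $\mathcal G$, the cells are independent, and cell $c$ is uniform among the signals with $K_c$ non-zero entries.*

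*Proof.* Consider one tile, and let $W$ be a uniform $N$-subset of its $\nu$ points. For a union $V$ of $|V|$ cells put
$$\xi(V)=|W\cap V|-s^2|V|.$$
Let $\partial(V)$ be the number of cell sides on the boundary of $V$, and $\partial_0(V)$ the number of those that are interior to the tile. Let $V^+$ consist of $V$ and the cells of the tile that share a side with it.

The cell counts of $W$ are within total variation $N^2/(2\nu)\le1/8$ of those of $N$ independent uniform points in $[0,gs]^2$, with cells of side $s$. Suppose that every $V$ contains at most $s^2|V^+|$ of these points. Hall's theorem then gives $\ell_N\le\sqrt5s<c_0\log^{3/4}N$. So by Theorem 5, with probability at least $1/2$ some $V$ satisfies
$$\xi(V)>s^2|V^+\setminus V|\ge s^2\partial_0(V)/4 .$$

This $V$ and its complement in the tile are non-empty. They have opposite values of $\xi$ and the same $\partial_0$. One of them satisfies $\partial\le5\partial_0$, for the following reason. If both contain a full row or column of cells, these two lines are parallel, so $\partial_0\ge g$ and $\partial\le\partial_0+4g$. Otherwise one of them contains no full line. Each line that meets it then contributes at least one interior side and at most two outer sides.

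Hence there is a fixed sign $\sigma$ such that, with probability at least $1/4$, some non-empty $V$ satisfies $\sigma\xi(V)\ge s^2\partial(V)/20$. From now on, let $V$ be the first such set in a fixed order, or the empty set if there is none. Then
$$\bar\partial:=\mathbb E\,\partial(V)\ge1,\qquad\sigma\,\mathbb E\,\xi(V)\ge s^2\bar\partial/20 .$$

To couple $W$ with the signal, order the points of the tile uniformly at random. Let $W$ be the first $N$ points. Let the support $S$ be the first $K$ points, where $K\sim\mathrm{Bin}(\nu,p)$ is independent, and give them independent uniform values.

Given $W$, a point belongs to $S$ with some probability $a_1$ if it is in $W$, and $a_0$ if it is not. Here $a_1\ge\Pr[K\ge N]\ge3/4$, $a_0\le p\le1/4$, and $p=a_0+(a_1-a_0)s^2/h^2$. Therefore
$$\sigma\,\mathbb E\big[|S\cap V|-ph^2|V|\big]=(a_1-a_0)\,\sigma\,\mathbb E\,\xi(V)\ge s^2\bar\partial/40. \tag{3}$$

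Now shift the tiling uniformly and carry out this construction independently in all tiles. Let $U$ be the union of the sets $V$ if $\sigma=1$, and the complement of that union if $\sigma=-1$. The joint law is translation invariant. This gives part 1, with $\kappa$ equal to the left side of (3) divided by $\nu$.

On average $\bar\partial h$ lattice edges leave $V$. So a given edge is cut with probability at most $\bar\partial h/\nu$, and part 2 holds with $\alpha=\sqrt2\,\bar\partial h/\nu$. Part 3 follows from (3) and $h\le3s/\sqrt p$. For part 4, permuting the points within each cell preserves the law of $(S,W)$, and changes neither $V$ nor the $K_c$. ∎

**Lemma 2 (Fano's Inequality).** *For every set $I$ of entries, $H(X_I\mid\hat X_I)=O(\varepsilon kw)$.*

*Proof.* Let $\mathcal E$ be the error event and let $\imath(x)=-\log\Pr[X=x]$. This is an affine function of the support size, with slope in $[0,w]$, so $\imath(X)$ has standard deviation at most $w\sqrt k$. By Gibbs' inequality,
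$$H(X_I\mid\hat X_I)\le1+P_eH(X\mid\mathcal E)\le1+\mathbb E[\mathbf 1_{\mathcal E}\,\imath(X)]\le1+\varepsilon H(X)+w\sqrt k .$$
The claim follows from (1). ∎

A set $u\subset\mathbb Z^2$ splits the true entries into $X_{\rm in},X_{\rm out}$ and the registers into $Y_{\rm in},Y_{\rm out}$, according to their locations. Let $\Lambda_u(x)$ be the vector of outside registers when the signal equals $x$ inside $u$ and zero outside. The *leakage* of $u$ is
$$R(u)=H(\Lambda_u(X)).$$
Let $T(u)$ be the expected number of bits sent out of $u$. Both $R$ and $T$ are deterministic functions of $u$, computed under the unconditioned law of $X$.

Put $m'=0$ if $A$ is integral and $m'=m$ otherwise, so that $m'\le\varepsilon kw$. Since $\lfloor a+b\rfloor-\lfloor a\rfloor-\lfloor b\rfloor\in\{0,1\}$, the registers are additive in the signal up to a carry vector with at most $2^{m'}$ values. Each use of additivity below therefore costs at most $m'$ bits.

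**Lemma 3 (Leakage Is Necessary).** *$\mathbb E\,R(U)\ge\frac12w\kappa n-O(\varepsilon kw)$.*

*Proof.* For each cell draw an independent $\tilde K_c\sim\mathrm{Bin}(h^2,2p)$. If $\tilde K_c\ge K_c$, add $\tilde K_c-K_c$ non-zero entries with uniform values at uniformly chosen empty points. Otherwise delete $K_c-\tilde K_c$ uniformly chosen non-zero entries. Call the result $\tilde X=X+D$.

By Lemma 1(4), $\tilde X$ has independent entries of density $2p$ and is *independent of $U$*. Let $\mathcal F$ consist of $\mathcal G$, the $\tilde K_c$ and $D$. In this proof, "in" and "out" refer to $U$.

*Step 1: the inside has excess entropy.* Call a cell *regular* if $K_c\le\tilde K_c\le3ph^2$. Given $X_x\ne0$, Chernoff's bound shows that the cell of $x$ is irregular with probability $e^{-\Omega(s^2)}$. This is at most $\varepsilon$, because $s^2=\Theta(\log^{3/2}(1/\varepsilon))$.

Given $\mathcal F$, the cells are still independent. In a regular cell, the support is a uniform $K_c$-subset of $h^2-\tilde K_c+K_c$ points, the values are uniform, and
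$$\frac{K_c}{h^2-\tilde K_c+K_c}\le\frac{\tilde K_c}{h^2}\le3p .$$
So a value of $X_{\rm in}$ with $j$ non-zero entries in regular cells has probability at most $(3p\,2^{-Q})^j\le2^{-j(w-2)}$, given $X_{\rm out}$ and $\mathcal F$. By Lemma 1(1), the mean of $j$ is at least $\theta k+\kappa n-\varepsilon k$. Hence
$$H(X_{\rm in}\mid X_{\rm out},\mathcal F)\ge\theta kw+w\kappa n-O(\varepsilon kw). \tag{4}$$

*Step 2: the excess leaks.* Every input-node lies in $U$ with probability $\theta$, so $H(Y_{\rm in}\mid\mathcal F)\le\theta(1+\varepsilon)kw$. By Lemma 2 and additivity,
$$\begin{aligned}H(X_{\rm in}\mid X_{\rm out},\mathcal F)&\le H(X\mid Y)+H(Y_{\rm in}\mid\mathcal F)+H(Y_{\rm out}\mid X_{\rm out},\mathcal F)\\&\le\theta kw+H(\Lambda_U(X)\mid\mathcal F)+O(\varepsilon kw).\end{aligned}$$
With (4), this gives $H(\Lambda_U(X)\mid\mathcal F)\ge w\kappa n-O(\varepsilon kw)$.

*Step 3: typical signals leak too.* Since $\mathcal F$ determines $U$ and $D$, additivity gives
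$$H(\Lambda_U(X)\mid\mathcal F)\le H(\Lambda_U(\tilde X)\mid\mathcal F)+m'\le H(\Lambda_U(\tilde X)\mid U)+m' .$$
Assign each non-zero entry of $\tilde X$ to one of two vectors by a fair coin, so that $\tilde X=X'+X''$. Each of $X'$ and $X''$ has the law of $X$ and is independent of $U$. Thus $H(\Lambda_U(\tilde X)\mid U)\le2\,\mathbb E\,R(U)+m'$, and the lemma follows. ∎

**Lemma 4 (Leakage Must Be Cancelled).** *$2\,\mathbb E\,T(U)\ge\mathbb E\,R(U)-O(\varepsilon kw)$.*

*Proof.* Fix a deterministic set $u$. Let $\Pi$ list the scheduled messages that leave $u$, followed by the writes that leave $u$. Put a $1$ before each write and a $0$ at the end. This description is prefix-free, so
$$H(\Pi)\le2T(u)+1. \tag{5}$$
The pair $(Y_{\rm out},\Pi)$ determines $\hat X_{\rm out}$. By Lemma 2,
$$H(\Pi)+O(\varepsilon kw)\ge H(X_{\rm out}\mid Y_{\rm out})=H(X_{\rm out})-H(Y_{\rm out})+H(Y_{\rm out}\mid X_{\rm out}).$$
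The last term is at least $R(u)-m'$, because $X_{\rm in}$ and $X_{\rm out}$ are independent.

Now average this inequality over $u$, with the law of $U$. The mean of $H(X_{\rm out})$ is $(1-\theta)H(X)\ge(1-\theta)kw$. The mean of $H(Y_{\rm out})$ is at most $(1-\theta)(1+\varepsilon)kw$. ∎

### A. Proof of Theorem 1

Let $\mathcal B(x,y)$ be the expected number of bits sent from $x$ to $y$. By Lemma 1(2),
$$\mathbb E\,T(U)=\sum_{x,y}\mathcal B(x,y)\Pr[x\in U,\,y\notin U]\le\alpha\bar\mu .$$
Lemmas 3 and 4 now give $2\alpha\bar\mu\ge\frac12w\kappa n-O(\varepsilon kw)$. Since $\kappa n\ge\varepsilon^{2/3}k/360$, the right side is at least $\frac14w\kappa n$ for small $\varepsilon$. Therefore
$$\bar\mu\ge\frac{w\kappa n}{8\alpha}\ge\frac{ws\sqrt{nk}}{1360}=\Omega\big(w\sqrt{nk}\log^{3/4}(1/\varepsilon)\big).\qquad∎$$

### B. Proof of Corollary 1

The rules of communication were used only to define $\Pi$ and to prove (5). Let $\Pi$ now list each bit that leaves $u$, with its sender, receiver and time. The pair $(Y_{\rm out},\Pi)$ still determines $\hat X_{\rm out}$, and $H(\Pi)\le O(\log n)\,T(u)+1$. The bound of Theorem 1 thus loses a factor $O(\log n)$, and $w\ge\beta\log n$. ∎

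## Appendix B: Decoding Algorithms

We return to the parameters of Section V. Fix a tile and $r\in\{1,2\}$, and drop $r$ from the notation. Let $z_b[t]$ be the coefficient of $\Gamma^t$ in the base-$\Gamma$ expansion of $z_b$. The *owner* of $b\in O$ is the hub of slot $\pi(b)$.

For distinct $b,b'\in O$ with $b'\sim\pi(b)$, draw an arc from $b$ to $b'$ of length
$$\lambda(b,b')=e_{\pi(b)b'}-e_{\pi(b)b}.$$
Say that $(b,t)$ *needs* $(b',t')$ if this arc exists and $0\le t'\le t-\lambda(b,b')$. Let $\mathcal T$ be the smallest set that contains all $(b,t)$ with $b\in O$ and $0\le t<\lceil d/N\rceil$, and contains everything that its members need.

**Algorithm 1 (Digit Peeling).** Repeat for $\lceil2w\rceil$ rounds:

1. Each hub takes every unfinished pair $(b,t)\in\mathcal T$ that it owns and whose needed digits were computed in earlier rounds. With $j=\pi(b)$, it sets $z_b[t]$ equal to the digit in position $t+e_{jb}$ of
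$$Y_j-\sum_{(b',t')\text{ needed by }(b,t)}\Gamma^{\,t'+e_{jb'}}z_{b'}[t']\pmod{\Gamma^{\,t+e_{jb}+1}}. \tag{6}$$
2. Each hub sends its new digits to the hubs of the tile that are at most two cells away in each coordinate. It puts a $1$ before each digit and a $0$ at the end.

All hubs know $O$ and $\pi$. They therefore know which digits are sent in each round, and no labels are required. If $\pi$ is undefined, only the end markers are sent.

## Appendix C: Proofs of Upper Bounds

**Lemma 5 (Properties of Algorithm 1).** *Suppose that $\pi$ is the unique minimizing matching. Then Algorithm 1 finishes all of $\mathcal T$ and sends $O(s^2w)$ bits on each link. If $O$ is the true set of occupied bins, the owner of $b$ learns $z_b\bmod2^d$.*

*Proof.* Take a simple cycle $b_1\to b_2\to\dots\to b_1$. Moving each $b_{i+1}$ to slot $\pi(b_i)$ gives another matching, and changes the total exponent by the length of the cycle. By uniqueness, this length is positive. So every closed walk has positive length, and no pair needs itself, directly or indirectly.

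Removing cycles from a walk shows that every walk has length at least $-NB$. Hence every $(b,t)\in\mathcal T$ satisfies
$$t<\lceil d/N\rceil+NB\le2w/N ,$$
where the last inequality uses (2). In particular, the modulus in (6) divides the modulus of the register, and $|\mathcal T|\le2w$.

If $(b,t)$ needs $(b',t')$, then $b'\sim\pi(b)$ and $b'\sim\pi(b')$. The two owners are thus at most two cells apart. Since the needs are acyclic, each round finishes at least one pair until none is left.

If $O$ is correct, the needed digits are exactly the terms from other bins that survive the reduction in (6). By induction, (6) is congruent to $\Gamma^{e_{jb}}z_b$, and the computed digit is correct.

Finally, a hub owns at most $s^2$ bins, each with at most $2w/N$ digits of $N$ bits. The end markers add $\lceil2w\rceil$ bits. ∎

Call a tile *good* if all of the following hold:

- (i) no bin has two non-zero entries;
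- (ii) no non-zero entry is divisible by $2^g$;
- (iii) the occupied bins can be matched into the slots;
- (iv) the minimizing matching is unique.

By Lemma 5, the first stage decodes a good tile correctly. Call a level-$(t+1)$ block good if at most two of its children are not good, and no child has more than $2N_t$ non-zero entries.

**Lemma 6 (Error Probability).** *A level-$t$ block fails to be good with probability at most $g_t^{-24}$, over the signal and the exponents.*

*Proof.* Consider a tile. Padding with zeros only helps conditions (i)–(iii). Condition (i) fails with probability at most $g^2B(2s^2/B)^2\le g^{-26}$, and (ii) with probability at most $N2^{-g}$.

By (2) and Chernoff's bound, the tile has more than $N$ non-zero entries with probability $e^{-\Omega(\varepsilon^2N)}\le e^{-\Omega(g)}$. Otherwise, extend the support to a uniform $N$-subset. Its cell counts are within total variation $N^2/(g^2h^2)\le2Np$ of those of $N$ independent points in $[0,gs]^2$. Identify the slots with the grid points of Theorem 5. Except with probability $N^{-20}$, there is a matching whose edges have length at most $s$. Such edges join equal or touching cells, which gives (iii).

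The isolation lemma [18] states that if $a$ elements receive independent uniform weights in $\{1,\dots,B\}$, then any non-empty family of subsets has a unique lightest member with probability at least $1-a/B$. Given a signal that satisfies (iii), apply it to the at most $9s^2N$ pairs $b\sim j$ with $b$ occupied. So (iv) fails with probability at most $9s^2N/B\le g^{-26}$. Summing proves the case $t=0$.

The children of a block are independent. By induction and Chernoff's bound, the probability at level $t+1$ is at most
$$(g_t^2\cdot g_t^{-24})^3+g_t^2e^{-N_t/3}\le g_t^{-48}=g_{t+1}^{-24}.\qquad∎$$

### A. Proof of Theorem 2 and Corollary 2

*Overhead.* The number $\mathcal C$ of cells is at most $n/h^2+\sqrt k$. By (2), $\mathcal Cs^2\le(1+\varepsilon/2)k$. The average number of register bits per cell is at most
$$gB+s^2(d_1+d_2+4N^2B)+O(w)\sum_t\frac{s^2}{g_t^2}\le s^2w\big(1+O(g^{-2})\big).$$
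The total is therefore at most $(1+\varepsilon)kw$. On average a cell has $B+O(s^2)$ registers, so $m\le\varepsilon^{-61}k$.

*Error probability.* The estimate tested by a check is independent of the coefficients of that check. Since $P>2^Q$, a wrong estimate passes with probability $1/P$. There are at most $k$ blocks, so the event $\mathcal W$ that some wrong estimate passes has probability at most $n^{-3}$.

Outside $\mathcal W$, certified estimates are correct. Moreover, every good block is certified, by induction on its level. Indeed, the uncertified children of a good block hold at most $4N_t$ non-zero entries. Any $8N_t$ columns of the Vandermonde matrix (R4) are independent, so the repair finds these entries.

Since $g_\tau>k^{1/8}$, Lemma 6 gives $P_e\le k\cdot k^{-3}+n^{-3}\le2k^{-2}$.

*Bit-meters.* Every message and write travels a distance $O(h)$, so it suffices to count bits. Sending the registers to the hubs takes $O(kw)$ bits. The first stage takes $O(g^2B+s^2w)=O(s^2w)$ bits per cell.

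A level-$(t+1)$ block is repaired with probability at most $g_t^{-22}+n^{-3}$, and a repair takes $O(N_tw)$ bits per cell. Since $\tau\le\log\log k=O(w)$, the clearing stages take
$$\sum_{t<\tau}O\big(1+N_tw(g_t^{-22}+n^{-3})\big)=O(\tau+s^2w/g^2)=O(s^2w) \tag{7}$$
bits per cell in expectation. The writes take $O(kw)$ bits in expectation. Altogether,
$$\bar\mu=O(kwh)=O\big(w\sqrt{nk}\log^{3/4}(1/\varepsilon)\big).$$

These bounds are averages over the exponents and the check coefficients. By Markov's inequality, some fixed choice has both $P_e$ and $\bar\mu$ at most three times their averages. This proves Theorem 2. With Theorem 1, it gives Corollary 2. ∎

### B. Proof of Theorem 3

In the setting of Theorem 5, the least *total* length of a matching has expectation $O(N\sqrt{\log N})$ [12], [13].

Keep the layout and the registers (R3) and (R4). Replace (R1) and (R2) by one flag per tile and one register per slot, located at the grid point of that slot. The flag is raised if the tile has more than $N$ non-zero entries, and the slots are then empty. Otherwise the encoder matches the non-zero entries to slots with least total length. Each matched slot stores the value of its entry and its position in the tile. This takes at most $w+\log N+1$ bits per slot, which is within the budget.

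Each slot writes its entry directly. The grid spacing is $O(\sqrt{n/k})$. By the coupling in Lemma 6, these writes cost $O(w\sqrt{nk\log N})$ in expectation.

A tile is certified when its flag is down. The clearing stages run as before, except that a slot reports its content to the hub only during a repair, and otherwise exchanges $O(1)$ bits with it per stage. The error analysis is unchanged. By (7), all this costs $O(kh(\tau+w/g^2))=O(w\sqrt{nk})$. ∎

### C. Proof of Theorem 4

The code is a polar code [20] with large random kernels [21], [22], decoded with pruning [23]. What we add is its cost in the plane. Put
$$L=\log(1/\varepsilon),\qquad K=4^{\lceil\sqrt{L\log L}\rceil},\qquad\Delta=L\sqrt K,\qquad\eta=\varepsilon^{10}.$$

**Lemma 7 (Kernel).** *Let $(Z,J)$ consist of $K$ independent copies of a pair $(Z_1,J_1)$, where $Z_1$ is a bit and $J_1$ is finite side information. There are an invertible binary matrix $G$ and indices $j_1\le j_2\le j_1+\Delta$ such that:*

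1. *$H((GZ)_{\le j_1}\mid J)\ge j_1-\eta$;*
2. *$Z$ can be guessed from $J$ and $(GZ)_{\le j_2}$ with error probability at most $\eta$.*

*Proof.* The variable $-\log\Pr[Z_1\mid J_1]$ exceeds $t$ with probability at most $2^{1-t}$. By Bernstein's inequality, $-\log\Pr[Z\mid J]$ is within $\Delta/4$ of $H_*=H(Z\mid J)$, except with probability $e^{-\Omega(L^2)}$. Take
$$j_1=\max\{0,\lceil H_*-\Delta/2\rceil\},\qquad j_2=\min\{K,\lfloor H_*+\Delta/2\rfloor\}.$$

The first $j$ rows of a uniform invertible matrix send a given non-zero vector to zero with probability at most $2^{-j}$. By the leftover hash lemma, $(GZ)_{\le j_1}$ given $J$ is within average total variation $e^{-\Omega(L^2)}$ of uniform. At most $2^{H_*+\Delta/4}$ values of $Z$ are typical for a given $J$, so a union bound gives guessing error $e^{-\Omega(L^2)}$.

By Markov's inequality, both estimates hold for some fixed $G$. Total variation $\delta$ from uniform loses at most $\delta K+H_2(\delta)$ bits of entropy, which gives part 1. ∎

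*Construction.* Let $T$ be least with $(\Delta/K)^T\le\varepsilon/2$, and let $n=K^T$. Then $T=O(\sqrt{L/\log L})$ and $n\le\varepsilon^{-4}$. Arrange the entries in nested squares, with $K^t$ entries and one processor in each level-$t$ square.

Each level-$t$ square has at most $\Delta^t$ *active bits*. These are linear functions of its entries, defined in the same way in all squares of that level, and each has side information. At level $0$ the active bit is the entry, with no side information.

Corresponding active bits of the $K$ children of a square are independent copies, so Lemma 7 applies to them. Store $(GZ)_{\le j_1}$ as measurements. For $j_1<j\le j_2$, make $(GZ)_j$ an active bit of the parent. Its side information is $\Pr[(GZ)_j=1\mid J,(GZ)_{<j}]$, rounded to a multiple of $\eta^2$. At level $T$, store all active bits.

The number of stored plus active bits never increases. With constant spacing between the entries, each measurement therefore fits inside the square that created it.

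*Rate.* Rounding raises a conditional entropy by at most $H_2(\eta^2)\le\eta$. Consider the number of stored bits plus the conditional entropies of the active bits. It starts at $nH_2(p)$. By the chain rule and Lemma 7(1), it grows by at most $(K+1)\eta$ with each use of a kernel. Hence
$$m\le nH_2(p)+2nT\eta+\Delta^T\le(H_2(p)+\varepsilon)n .$$

*Decoder.* An active bit of level $T$ is read from its register. An active bit of lower level is decoded in all its squares at once, as follows. The children send their side information, of $O(L)$ bits, to the parent, which reads $(GZ)_{\le j_1}$. For $j=j_1+1,\dots,j_2$, the parent computes the side information of $(GZ)_j$ and obtains this bit recursively. It then guesses $Z$ and returns one bit to each child.

The first wrong guess is made from correct data, so $P_e\le nT\eta\le\varepsilon$.

*Bit-meters.* Level $t$ has at most $n(\Delta/K)^t$ active bits. Each accounts for $O(L)$ bits sent over distance $O(K^{(t+1)/2})$. Thus
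$$\mu=O\Big(nL\sqrt K\sum_{t\le T}L^t\Big)=n\cdot2^{O(\sqrt{L\log L})}.$$

For the channel, use the code $\ker A$ and let $X$ be the noise. Applying the kernels to the received word, from the bottom level up, computes $AX$ within the same cost. Decode $X$ and subtract it from the received word. ∎
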